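\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\epsilon}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\title{The threshold for semidefinite descriptions of\\ convex hulls of quadratic matrix programs}
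\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic matrix program is a quadratically constrained quadratic program whose variable is a matrix with $k$ columns and whose quadratic forms treat all columns alike. With $m\le k$ constraints, the standard semidefinite relaxation is known to recover its convex hull. We determine how far any semidefinite description can go. Under dual strict feasibility, the convex hull of the feasible set is semidefinite representable for all data if and only if $m\le\max\{k,2\}$. Thus, for every $k\ge2$, one more constraint than columns can rule out exact semidefinite descriptions of every size. As $k$ grows, systems with $m=k+1$ become universal: every compact convex semialgebraic set is a linear image of a face of one of their convex hulls, and linear optimization over them is strongly NP-hard.
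\end{abstract}

\section{Introduction}

A quadratic matrix program (QMP) minimizes a function $q_0$ over a set
\begin{equation}\label{eq:S}
\cS:=\{X\in\R^{r\times k}:\ q_i(X)\le0,\ \forall i\in[m]\},
\qquad
q_i(X)=\tr(X^\top A_iX)+2\tr(B_i^\top X)+c_i,
\end{equation}
where $A_i\in\Sym^r$, $B_i\in\R^{r\times k}$, $c_i\in\R$, and $q_0$ has the same form. The case $k=1$ is the general quadratically constrained quadratic program (QCQP). Larger values of $k$ occur in robust least squares and sphere packing \cite{Beck}.

The standard semidefinite programming (SDP) relaxation replaces $\cS$ by
\[
\cS_\SDP:=\{X\in\R^{r\times k}:\ \exists Y\in\Sym^r_+,\ q_i(X)+\ip{A_i,Y}\le0,\ \forall i\in[m]\}.
\]
Beck \cite{Beck} showed that the SDP relaxation of a QMP has the correct optimal value when $m\le k$. Wang and K\i l\i n\c{c}-Karzan proved that it gives the convex hull of the epigraph, first for $m\le k-2$ \cite{WK1} and then for $m\le k$ \cite{WK2}. These results assume dual strict feasibility. The paper \cite{WK2} also studies sets defined by two quadratic constraints, the case $(k,m)=(1,2)$. There the standard relaxation can fail, but Y\i ld\i ran \cite{Yildiran} describes the convex hull by two second-order cone constraints; see also \cite{MV}. Aggregation results for three constraints hold under further hypotheses \cite{DMS,BDS}, and stronger semidefinite relaxations for problems with few constraints continue to be developed \cite{BA}.

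Y\i ld\i ran's theorem suggests that $m\le k$ might be the limit of one particular relaxation, and that a better one could reach $m=k+1$ or more. Known negative results leave this possibility open. Scheiderer \cite{Scheiderer} found convex semialgebraic sets with no semidefinite description, and more examples appear in \cite{Fawzi,BKT}. Convex hulls of rank-constrained elliptopes are computationally hard \cite{ELV}. However, the natural encodings of these examples in the form \eqref{eq:S} have many more constraints than columns, and adding columns relaxes them.

We show that the two cases treated in \cite{WK2} are the only ones in which a semidefinite description always exists. Theorem~\ref{thm:main} states that, under dual strict feasibility, $\conv(\cS)$ is semidefinite representable for all data \emph{if and only if} $m\le\max\{k,2\}$. For each $k\ge2$, the counterexample has $m=k+1$ constraints and $18$ rows. No finite family of semidefinite cuts, and no level of any semidefinite hierarchy, gives its convex hull. Corollary~\ref{cor:variants} gives the thresholds for epigraphs and for complex variables. Section~\ref{sec:univ} shows what happens at $m=k+1$ as $k$ grows. By Theorem~\ref{thm:univ}, \emph{every} compact convex semialgebraic set is a linear image of a face of such a hull. By Theorem~\ref{thm:hard}, linear optimization over these hulls is strongly NP-hard, so Beck's condition is also sharp for polynomial-time solvability unless $\mathrm P=\mathrm{NP}$.

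For fixed $m$, these problems can be solved to any accuracy in polynomial time \cite{Bienstock}, so Theorem~\ref{thm:main} has a different cause from Theorem~\ref{thm:hard}. Its proof follows Scheiderer's strategy of magnifying sum-of-squares certificates near a generic point. Here we magnify at the boundary of a limiting surface, and we realize the resulting obstruction with three constraints in a way that survives the addition of columns.

\subsection{Notation}
Let $[n]:=\{1,\dots,n\}$. We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\Sym^n_+$ for the positive semidefinite ones, and $\ip{\cdot,\cdot}$ for the trace inner product. For $G\succ0$, let $\ip{a,b}_G:=a^\top Gb$, with norm $\|\cdot\|_G$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $\mathbf 1$, and $E_{11},E_{22}$ are the diagonal matrix units of $\Sym^2$. Convex hull and closure are denoted by $\conv$ and $\cl$. Finally, $\Omega:=(0,1)^2$.

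\section{Preliminaries}

\begin{definition}
A \emph{$(k,m)$-system} is a system of inequalities as in \eqref{eq:S}, with any number $r$ of rows. It is \emph{strictly feasible} if some $X$ satisfies all of its inequalities strictly.
\end{definition}

The functions allowed in \eqref{eq:S} are exactly the affine functions of the pair $(X,XX^\top)$. We use the dual strict feasibility condition of \cite{WK2}, specialized to a zero objective. It implies that $\cS$ and $\conv(\cS)$ are compact.

\begin{assumption}\label{as:def}
There is $\gamma^*\in\R^m_+$ with $\sum_{i=1}^m\gamma_i^*A_i\succ0$.
\end{assumption}

\begin{definition}
A set is \emph{semidefinite representable} (SDR) if it is an affine image of $\{\zeta\in E: M(\zeta)\succeq0\}$, where $E$ is a finite-dimensional affine space and $M$ is an affine map into the symmetric matrices of some size.
\end{definition}

Affine images and affine sections of SDR sets are SDR. So is the convex hull of finitely many compact SDR sets \cite{HN}. We also need the following result.

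\begin{fact}[\cite{Yildiran}]\label{fact:Y}
Let $q_1,q_2$ be quadratic functions on $\R^n$. If $\{q_1<0,\ q_2<0\}$ is nonempty, then its convex hull is defined by at most two strict second-order cone inequalities.
\end{fact}

We use standard facts of semialgebraic geometry \cite{BCR}. Sets defined by first-order formulas are semialgebraic. A semialgebraic surjection has a semialgebraic section. A bounded semialgebraic function of $\eps>0$ has a limit as $\eps\downarrow0$. A semialgebraic function on $\Omega$ is algebraic, and it is continuous off the zero set of some nonzero polynomial.

\section{Semidefinite representability}

\subsection{Sufficient conditions}

The first lemma is the result of \cite[Section 4.1]{WK2} for a zero objective. We include a short proof by rank reduction in the style of \cite{Pataki}, because we will also use it over $\mathbb C$.

\begin{lemma}\label{lem:exact}
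If $m\le k$, then $\conv(\cS)=\cS_\SDP$. This set is SDR.
\end{lemma}

\begin{proof}
In the variables $X$ and $XX^\top+Y$, the definition of $\cS_\SDP$ is a linear matrix inequality. Hence $\cS_\SDP$ is SDR and contains $\conv(\cS)$.

Conversely, let $X\in\cS_\SDP$ with certificate $Y$. We induct on $\rank Y$; the case $Y=0$ is clear. Write $Y=yy^\top+Y'$ with $Y'\succeq0$ of smaller rank. If $y^\top A_iy=0$ for all $i$, then $Y'$ is also a certificate. Otherwise, consider
\[
q_i(X+yh^\top)+\ip{A_i,\ Y'+(\sigma-\|h\|^2)yy^\top},\qquad i\in[m].
\]
These are affine functions of $(h,\sigma)\in\R^{k+1}$, and they are nonpositive at $(0,1)$. As $m\le k$, they are all constant on some line through $(0,1)$. This line is not the $\sigma$-axis, so it meets $\{\sigma=\|h\|^2\}$ on both sides of $(0,1)$. Thus $X$ lies between two points of $\cS_\SDP$ with certificate $Y'$.
\end{proof}

The next lemma passes from the strict inequalities of Fact~\ref{fact:Y} to closed ones.

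\begin{lemma}\label{lem:two}
For a $(1,2)$-system satisfying Assumption~\ref{as:def}, $\conv(\cS)$ is SDR.
\end{lemma}

\begin{proof}
Let $q_\gamma:=\gamma_1q_1+\gamma_2q_2$, let $Q_\gamma$ be the matrix of its homogenization, and put $E_\gamma:=\{x:(x,1)\in\ker Q_\gamma\}$. If $Q_{\gamma^*}$ is singular, then $\min q_{\gamma^*}=0$ and $\cS$ has at most one point. So assume it is nonsingular. Then $E_\gamma\ne\emptyset$ for only finitely many $\gamma$ in the unit simplex, and none of them is proportional to $\gamma^*$.

Let $\cS':=\cl\{q_1<0,\ q_2<0\}$. Its convex hull is compact and, by Fact~\ref{fact:Y}, SDR. A point of $\cS\setminus\cS'$ is a local minimizer of $\max\{q_1,q_2\}$ with value zero, so it lies in one of these sets $E_\gamma$. On $E_\gamma$ we have $q_\gamma=0$. Therefore $q_1$ and $q_2$ restrict to multiples of $q_{\gamma^*}$, at least one with a positive factor. It follows that $\conv(\cS\cap E_\gamma)$ is empty or a possibly degenerate ellipsoid. Hence $\conv(\cS)$ is the convex hull of finitely many compact SDR sets.
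\end{proof}

\subsection{An obstruction}

On an SDR set, all valid affine inequalities are sums of squares from one finite-dimensional space of semialgebraic functions \cite{Scheiderer,Fawzi}. We need a version of this principle for limits of valid inequalities.

\begin{lemma}\label{lem:limit}
Let $\cC$ be SDR, and let $x_\eps:\Omega\to\cC$ be defined for small $\eps>0$ and jointly semialgebraic in $\eps$ and its argument. There is a finite-dimensional space $U$ of bounded semialgebraic functions on $\Omega$ with the following property. If the affine functions $\ell_\eps$ are nonnegative on $\cC$, and $\ell_\eps\circ x_\eps$ converges uniformly to a bounded function $f$ as $\eps\downarrow0$, then $f$ is a sum of squares from $U$.
\end{lemma}

\begin{proof}
Write $\cC=\Pi(\{\zeta\in E:M(\zeta)\succeq0\})$. Replace $E$ by the affine hull of the spectrahedron, and compress $M$ to its range at a relative interior point. The matrix inequality is then strictly feasible. By conic duality, every affine $\ell\ge0$ on $\cC$ satisfies $\ell\circ\Pi=c+\ip{Q,M}$ for some $c\ge0$ and $Q\succeq0$. For a semialgebraic choice $\zeta(x)$ of feasible preimages,
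\[
\ell(x)=c+\|Q^{1/2}M(\zeta(x))^{1/2}\|_F^2 .
\]
Thus $\ell$ is a sum of squares from the space $V$ spanned by $1$ and the entries of $M(\zeta(\cdot))^{1/2}$. At most $\dim V$ squares are needed.

Let $U_\eps$ consist of the bounded functions in $\{g\circ x_\eps:g\in V\}$, with the supremum norm. Its dimension $n$ is semialgebraic in $\eps$, hence constant for small $\eps$. By Auerbach's lemma, $U_\eps$ has a basis $g_{1,\eps},\dots,g_{n,\eps}$ with
\[
\|g_{i,\eps}\|_\infty\le1,\qquad
\max_i|\lambda_i|\le\Big\|\sum_i\lambda_ig_{i,\eps}\Big\|_\infty\quad\forall\lambda\in\R^n .
\]
These are first-order conditions on $n$ elements of $V$, so the basis can be chosen semialgebraically in $\eps$. The pointwise limits $g_i:=\lim_{\eps\downarrow0}g_{i,\eps}$ then exist and are bounded and semialgebraic. Let $U$ be their span.

For small $\eps$, the functions $\ell_\eps\circ x_\eps$ are uniformly bounded, and so are the squares that sum to them. Hence $\ell_\eps\circ x_\eps=\sum_{i,j}Q^\eps_{ij}g_{i,\eps}g_{j,\eps}$ with uniformly bounded matrices $Q^\eps\succeq0$. Any limit point of $Q^\eps$ gives the required representation of $f$.
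\end{proof}

We apply this lemma to translates and rescalings of one polynomial. For $\kappa>0$, $a\in(0,1)$ and $\sigma>0$, define
\begin{equation}\label{eq:f}
f(\tau,\rho):=(\rho-\tau)^2+\kappa\,\tau^5(\tau+1),\qquad
f_{a,\sigma}(\tau,\rho):=\sigma^2f\Big(\frac{\tau-a}{\sigma},\frac\rho\sigma\Big).
\end{equation}
Semialgebraic functions may ramify along $\rho=0$, so we must allow fractional powers of $\rho$. Fractional powers play a related role in \cite{BKT}.

\begin{lemma}\label{lem:notsos}
For every $\kappa>0$ and every positive integer $N$, the polynomial $f$ is not a sum of squares in $\R[\tau,\rho^{1/N}]$.
\end{lemma}

\begin{proof}
Suppose that $f=\sum_ih_i^2$. Give $\tau$ weight $1$ and $\rho$ weight $3$. Then $f$ has weighted degree $6$, and the top-weight parts of squares cannot cancel. Hence every monomial $\tau^j\rho^\alpha$ of $h_i$ satisfies $j+3\alpha\le3$.

Among such monomials, only $\rho$ and $\tau$ share a total degree $j+\alpha$, because sharing one forces the exponents $\alpha\in[0,1]$ to differ by an integer. Also, the only one with $j+\alpha\ge5/2$ is $\tau^3$, because this inequality gives $\alpha\le1/4$ and then $j\ge9/4$.

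Since $f(\tau,\tau)=O(\tau^5)$, we have $h_i(\tau,\tau)=O(\tau^{5/2})$ as $\tau\downarrow0$. Therefore each $h_i$ is a linear combination of $\rho-\tau$ and $\tau^3$. But then $\sum_ih_i^2$ has no $\tau^5$ term.
\end{proof}

\begin{lemma}\label{lem:nospace}
Fix $\kappa>0$. There is no finite-dimensional space $U$ of bounded semialgebraic functions on $\Omega$ such that every $f_{a,\sigma}$ is a sum of squares from $U$.
\end{lemma}

\begin{proof}
Suppose that $U$ exists. We first expand its elements at a generic point of the edge $\rho=0$. Off a curve, each function $g$ in a basis of $U$ is continuous and satisfies a polynomial equation $\Phi_g(\tau,\rho,g)=0$ that is squarefree in $g$. Take a nonzero polynomial $\rho^bD(\tau,\rho)$, with $D(\tau,0)\not\equiv0$, that vanishes on these curves and is divisible by the leading coefficients and discriminants of the $\Phi_g$. Choose $a\in(0,1)$ with $D(a,0)\ne0$.

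Over a small complex polydisc around $(a,0)$ with $\{\rho=0\}$ removed, the roots of $\Phi_g$ form a finite unramified cover. For a suitable $N$, they are therefore single-valued holomorphic functions of $(\tau,\rho^{1/N})$, with at most a pole along $\rho=0$. By continuity, $g$ agrees with one root for real $\tau$ and $\rho>0$, and boundedness excludes a pole. Thus, near $(a,0)$, every element of $U$ is a convergent power series in $\tau-a$ and $\rho^{1/N}$.

Give both $\tau-a$ and $\rho$ degree one. Choose a basis $g_1,\dots,g_n$ of these germs that is adapted to the filtration by order of vanishing, with orders $e_1,\dots,e_n$. Their lowest-degree parts are then linearly independent. As $\sigma\downarrow0$, the functions
\[
g_{i,\sigma}(\tau,\rho):=\sigma^{-e_i}g_i(a+\sigma\tau,\sigma\rho)
\]
therefore converge uniformly on $\Omega$ to linearly independent elements of $\R[\tau,\rho^{1/N}]$.

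The representation of $f_{a,\sigma}$ gives $f=\sum_{i,j}Q^\sigma_{ij}g_{i,\sigma}g_{j,\sigma}$ on $\Omega$, with $Q^\sigma\succeq0$. Integrate this identity over $\Omega$. The $L^2$ Gram matrices of the $g_{i,\sigma}$ have a positive definite limit, so $Q^\sigma$ stays bounded. A limit point of $Q^\sigma$ expresses $f$ as a sum of squares in $\R[\tau,\rho^{1/N}]$, contradicting Lemma~\ref{lem:notsos}.
\end{proof}

\subsection{Realizing the obstruction with three constraints}

The univariate polynomial $1+t^{12}-\frac17\sum_{j=0}^6t^{2j}$ is nonnegative, hence a sum of squares. We may therefore fix $G\succ0$ such that
\[
\sum_{i,j=0}^6G_{ij}t^{i+j}=1+t^{12}.
\]
For $w=(w_0,\dots,w_7)$, put $w^-:=(w_0,\dots,w_6)$ and $w^+:=(w_1,\dots,w_7)$, and define
\[
\Theta(w):=\begin{pmatrix}\|w^-\|_G^2+w_7^2&\ip{w^-,w^+}_G\\ \ip{w^-,w^+}_G&\|w^+\|_G^2\end{pmatrix}\succeq0 .
\]
On the moment curve $\mu(t):=(1,t,\dots,t^7)$, we have
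\begin{equation}\label{eq:moment}
\Theta(\mu(t))=(1+t^{12})\begin{pmatrix}1&t\\t&t^2\end{pmatrix}+t^{14}E_{11}.
\end{equation}
Our variables are $s,t,y\in\R$ and $w,v\in\R^8$. We abbreviate $z:=1-w_0$ and set
\[
P(s,t):=\begin{pmatrix}1+s&t\\t&s^2+t^2+2s\end{pmatrix},\qquad
R(w,v,y):=\Theta(w)+\Theta(v)+\begin{pmatrix}y^2&yz\\yz&y^2+z^2\end{pmatrix}\succeq0 .
\]
The cone $\cK:=\{Z\in\Sym^2:|Z_{12}|\le Z_{22}\le Z_{11}\}$ is defined by three linear inequalities and lies in $\Sym^2_+$. Define two subsets of $\R^{19}$ by
\[
\cT_{\rm in}:=\{P-R\in\cK\},\qquad \cT_{\rm out}:=\{P-R\succeq0\}.
\]

To see the purpose of these definitions, note that $P(0,t)$ annihilates $(-t,1)$. For small $s$, the inequality $P\succeq R$ then pushes $w$ towards $\mu(t)$, so linear functions of $w$ imitate polynomials in $t$. The vector $v$ absorbs the slack in the $(1,1)$ entry, and $z$ plays the role of the one-sided variable $\rho$.

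Fix any bounded set $\cT$ with $\cT_{\rm in}\subseteq\cT\subseteq\cT_{\rm out}$. This freedom will let us add columns later. On $\cT$ we have $P\succeq0$. This forces $s>-1$, since $s=-1$ would give $t=0$ and $P_{22}=-1$. Then
\begin{equation}\label{eq:det}
\det P=s\big(t^2+(1+s)(2+s)\big)
\end{equation}
shows that $s\ge0$. Let $d:=w^+-tw^-$. Evaluating $P\succeq R$ at the vector $(-t,1)$ gives
\begin{equation}\label{eq:energy}
s(2+s+t^2)\ \ge\ \|d\|_G^2+(z-ty)^2+y^2 .
\end{equation}
Since $w_{j+1}=tw_j+d_j$ and $t$ is bounded on $\cT$,
\begin{equation}\label{eq:near}
w=(1-z)\mu(t)+O(\|d\|_G).
\end{equation}
The $(1,1)$ entry of $P\succeq R$ gives $\|w^-\|_G\le1+s$, while $\|\mu(t)^-\|_G\ge1$. By \eqref{eq:near}, there is a constant $C$, depending only on $\cT$, such that
\begin{equation}\label{eq:onesided}
z\ge-s-C\|d\|_G\qquad\text{on }\cT .
\end{equation}

Set $\kappa:=1/(1+C^2)$ in \eqref{eq:f}, and fix $a$ and $\sigma$. Then $f_{a,\sigma}=(\rho-\tau+a)^2+F(\tau)$, where $F(\tau):=\kappa\sigma^{-4}(\tau-a)^5(\tau-a+\sigma)$. Note that
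\begin{equation}\label{eq:F}
F(\tau)\ge0\ \text{ for }\tau\ge a,\qquad F(\tau)\ge-\kappa(\tau-a)^2\ \text{ for all }\tau .
\end{equation}
Write $\pi(\tau):=\frac12\tau^2-2a\tau+a^2+F(\tau)=\sum_{j=0}^6\pi_j\tau^j$, and define the affine functions
\begin{equation}\label{eq:ell}
\ell_\eps:=\eps^{-14}\big(2s-2\eps^6y+\eps^{12}+2a\eps^7z\big)+\sum_{j=0}^6\pi_j\eps^{-j}w_j .
\end{equation}
The next two lemmas show that these functions are asymptotically nonnegative on $\cT$ and converge to $f_{a,\sigma}$ along a suitable family of surfaces.

\begin{lemma}\label{lem:valid}
For all $a$ and $\sigma$, we have $\liminf_{\eps\downarrow0}\inf_{\cT}\ell_\eps\ge0$.
\end{lemma}

\begin{proof}
Suppose that $\ell_\eps\le-c<0$ at some point of $\cT$ for each $\eps$ in a sequence tending to zero. At these points, put
\[
\tau:=t/\eps,\qquad \hat s:=s/\eps^{12},\qquad \hat y:=y/\eps^6,\qquad \hat z:=z/\eps^7,\qquad \hat d:=d/\eps^7 .
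\]
By \eqref{eq:near}, the last sum in \eqref{eq:ell} is $\pi(\tau)+O(\eps^{-6}(\|d\|_G+|z|))$. By \eqref{eq:energy}, each of $d,y,z$ is $O(\sqrt s)$. As $\pi$ is bounded below, the inequality $\eps^{14}\ell_\eps\le0$ gives $2s\le O(\eps^6\sqrt s)+O(\eps^{14})$. Hence $\hat s$ and $\hat y$ are bounded.

Now use \eqref{eq:energy} to bound $2s$ from below in \eqref{eq:ell}:
\begin{equation}\label{eq:lower}
\ell_\eps\ge\|\hat d\|_G^2+\frac{(\hat y-1)^2}{\eps^2}+(\hat z-\tau\hat y)^2+2a\hat z-\hat s\tau^2+\pi(\tau)-O\big(\eps(1+\|\hat d\|_G+|\hat z|)\big).
\end{equation}
We have $(\hat z-\tau\hat y)^2\ge\frac12\hat z^2-\tau^2\hat y^2$, and $\pi$ is a sextic with positive leading coefficient. It follows that $\tau,\hat z,\hat d$ are bounded and that $\hat y\to1$. Returning to \eqref{eq:ell}, we get $0\ge\eps^2\ell_\eps=2\hat s-2\hat y+1+O(\eps^2)$. Thus $\limsup\hat s\le\frac12$.

Pass to a subsequence on which $\tau,\hat z,\hat d$ converge, and keep the same names for their limits. By \eqref{eq:lower} and \eqref{eq:onesided},
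\[
-c\ \ge\ \|\hat d\|_G^2+(\hat z-\tau+a)^2+F(\tau),\qquad \hat z\ge-C\|\hat d\|_G .
\]
By \eqref{eq:F}, we must have $\tau<a$. But then $0<a-\tau\le(\hat z-\tau+a)+C\|\hat d\|_G$. The Cauchy--Schwarz inequality gives $\|\hat d\|_G^2+(\hat z-\tau+a)^2\ge\kappa(a-\tau)^2$, which contradicts the second bound in \eqref{eq:F}.
\end{proof}

\begin{lemma}\label{lem:points}
There is a semialgebraic family $x_\eps:\Omega\to\cT_{\rm in}$, independent of $a$ and $\sigma$, such that $\ell_\eps\circ x_\eps\to f_{a,\sigma}$ uniformly on $\Omega$ for all $a$ and $\sigma$.
\end{lemma}

\begin{proof}
Given $(\tau,\rho)\in\Omega$, put $\vartheta:=\eps\tau$, $y:=\eps^6$ and $z:=\eps^7\rho+\eps^8$. All estimates below are uniform on $\Omega$. Consider the equation
\begin{equation}\label{eq:implicit}
P(s,t)-\omega\,\Theta(\mu(\vartheta))=\begin{pmatrix}y^2&yz\\yz&y^2+z^2\end{pmatrix}
\end{equation}
in the unknowns $(s,t,\omega)$. At $\vartheta=0$ and $(s,t,\omega)=(0,0,1)$, the left side vanishes. Its three entries have the independent differentials $\mathrm ds-\mathrm d\omega$, $\mathrm dt$ and $2\,\mathrm ds$ there. By \eqref{eq:moment}, the point $(0,\vartheta,1)$ solves \eqref{eq:implicit} up to an error of $O(\eps^{12})$. The implicit function theorem now gives a unique solution near $(0,0,1)$. It is semialgebraic in $(\eps,\tau,\rho)$ and satisfies
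\[
(s,t,\omega)=(0,\vartheta,1)+O(\eps^{12}).
\]
For small $\eps$, we have $(1-z)^2\le1-\eps^8<\omega$. Set
\[
w:=(1-z)\mu(\vartheta),\qquad v:=\sqrt{\omega-(1-z)^2}\;\mu(\vartheta).
\]
Then $P=R$, so $x_\eps(\tau,\rho):=(s,t,w,v,y)$ lies in $\cT_{\rm in}$.

Evaluating \eqref{eq:implicit} at the vector $(-t,1)$ yields
\begin{align*}
s(2+s+t^2)&=\omega\big((1+\vartheta^{12})(\vartheta-t)^2+t^2\vartheta^{14}\big)+(z-ty)^2+y^2\\
&=\eps^{12}+\eps^{14}(\rho-\tau)^2+O(\eps^{15}).
\end{align*}
Hence $2s=\eps^{12}+\eps^{14}\big((\rho-\tau)^2-\frac12\tau^2\big)+O(\eps^{15})$. Substituting this in \eqref{eq:ell} gives
\[
\ell_\eps\circ x_\eps=(\rho-\tau)^2-\tfrac12\tau^2+2a\rho+\pi(\tau)+O(\eps)=f_{a,\sigma}+O(\eps).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sandwich}
If $\cT$ is bounded and $\cT_{\rm in}\subseteq\cT\subseteq\cT_{\rm out}$, then $\conv(\cT)$ is not SDR.
\end{proposition}

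\begin{proof}
By Lemma~\ref{lem:valid}, adding a constant that tends to zero makes $\ell_\eps$ nonnegative on $\conv(\cT)$. If this set were SDR, Lemmas~\ref{lem:limit} and \ref{lem:points} would express every $f_{a,\sigma}$ as a sum of squares from one space $U$. This contradicts Lemma~\ref{lem:nospace}.
\end{proof}

\subsection{Necessary and sufficient conditions}

The only nonconvex term in $P\succeq R$ is $s^2+t^2$. It is the squared norm of a row with two entries, and so it fits the form \eqref{eq:S}. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $k,m\ge1$. The set $\conv(\cS)$ is SDR for every $(k,m)$-system satisfying Assumption~\ref{as:def} if and only if
\[
m\le\max\{k,2\}.
\]
For every other pair $(k,m)$, there is a strictly feasible counterexample, with $r=18$ if $k\ge2$ and $r=19$ if $k=1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:exact} and \ref{lem:two}. Since constraints may be repeated, it remains to treat $m=k+1$ for $k\ge2$, and $(k,m)=(1,3)$.

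Let $k\ge2$. For $X\in\R^{18\times k}$, let $u\in\R^k$ be the first row, and let $\chi_1,\dots,\chi_k\in\R^{17}$ be the columns of the remaining block. Let $R^{\rm h}$ be the homogeneous quadratic part of $R$, obtained by replacing $z$ with $-w_0$. Its values are positive semidefinite, and $R^{\rm h}_{11}$ is a positive definite form on $\R^{17}$. Define
\[
Z(X):=P(u_1,u_2)+\Big(\sum_{j=3}^ku_j^2\Big)E_{22}-R(\chi_1)-\sum_{j=2}^kR^{\rm h}(\chi_j).
\]
The quadratic part of $Z$ is $\|u\|^2E_{22}-\sum_{j=1}^kR^{\rm h}(\chi_j)$, which is linear in $XX^\top$. Therefore
\begin{equation}\label{eq:example}
Z_{22}-Z_{11}\le0,\qquad \pm Z_{12}-Z_{22}\le0,\qquad -u_j\le0\quad(3\le j\le k)
\end{equation}
is a $(k,k+1)$-system.

For $0<\theta<1$, the function $\theta Z_{22}-Z_{11}$ is a nonnegative combination of the first three constraints. Its quadratic part is $\theta\|u\|^2+\sum_j(R^{\rm h}_{11}-\theta R^{\rm h}_{22})(\chi_j)$, which is positive definite for small $\theta$. So Assumption~\ref{as:def} holds. When $u_1=\frac12$ and all other entries of $X$ vanish, $Z=\frac32E_{11}+\frac14E_{22}$. Slightly increasing $u_3,\dots,u_k$ gives a strictly feasible point.

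The inequalities $u_j\ge0$ for $j\ge3$ are valid on $\cS$. Hence
\[
\conv(\cS)\cap\{u_3=\dots=u_k=0\}=\conv\big(\cS\cap\{u_3=\dots=u_k=0\}\big).
\]
Let $\cT$ be the image of $\cS\cap\{u_3=\dots=u_k=0\}$ under $X\mapsto(u_1,u_2,\chi_1)$. It is bounded. Taking $\chi_2=\dots=\chi_k=0$ shows that $\cT\supseteq\cT_{\rm in}$, and $R^{\rm h}\succeq0$ shows that $\cT\subseteq\cT_{\rm out}$. If $\conv(\cS)$ were SDR, then $\conv(\cT)$ would be SDR, contradicting Proposition~\ref{prop:sandwich}.

For $(k,m)=(1,3)$, take $\cS=\cT_{\rm in}$. The same computations verify Assumption~\ref{as:def} and strict feasibility, and Proposition~\ref{prop:sandwich} applies directly.
\end{proof}

\begin{corollary}\label{cor:variants}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$, and consider QMPs with $m$ constraints for which some nonnegative combination of $A_0,\dots,A_m$ is positive definite. The convex hull of the epigraph is SDR for all of them if and only if $m\le k$.
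\item[(b)] Let $k\ge1$, and consider $m$ inequalities $\tr(X^*A_iX)+2\operatorname{Re}\tr(B_i^*X)+c_i\le0$ in $X\in\mathbb C^{r\times k}$, with Hermitian $A_i$ satisfying Assumption~\ref{as:def}. The convex hull of the feasible set is always SDR if and only if $m\le2k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), sufficiency is \cite[Section 4.1]{WK2}. For necessity, take $q_0=0$, so that the epigraph is $\cS\times\R_+$.

In (b), the proof of Lemma~\ref{lem:exact} applies with $h\in\mathbb C^k$ and $2k+1$ real unknowns. Conversely, a real $(2k,m)$-system in the matrix $[\operatorname{Re}X\ \operatorname{Im}X]$ is a complex system with real matrices $A_i$.
\end{proof}

\begin{remark}
For $k\ge2$, the threshold in Theorem~\ref{thm:main} is the one reached by the standard relaxation. Any guarantee of convex hull exactness for $m>k$, for any semidefinite relaxation, must therefore use information about the data beyond $k$, $m$, and primal and dual strict feasibility.
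\end{remark}

\section{Universality and complexity at $m=k+1$}\label{sec:univ}

We now let $k$ grow and replace $\Sym^2_+$ by a rotated second-order cone. Let $k\ge2$, and let $\cA:\Sym^n\to\R^{k-1}$ be a linear map with
\[
\nu:=\max\{\|\cA(Y)\|:\ Y\succeq0,\ \tr Y=1\}\le1 .
\]
Write the first row of $X\in\R^{(1+n)\times k}$ as $u=(s,p)\in\R\times\R^{k-1}$. Let $W$ be the remaining block, and put $Y:=WW^\top$. Define
\begin{gather*}
\mathsf P:=(1+s,\ \|u\|^2+2s,\ p),\qquad \mathsf R:=(\tr Y,\ \tr Y,\ \cA(Y)),\\
\cK_k:=\{(\alpha,\beta,\xi)\in\R\times\R\times\R^{k-1}:\ \xi\ge0,\ \ 2\alpha-\beta\ge2\,\mathbf 1^\top\xi,\ \ 2\beta-\alpha\ge2\,\mathbf 1^\top\xi\}.
\end{gather*}
Then $\cS_\cA:=\{X:\mathsf P-\mathsf R\in\cK_k\}$ is the feasible set of a $(k,k+1)$-system.

\begin{lemma}\label{lem:gadget}
This system is strictly feasible and satisfies Assumption~\ref{as:def}. Moreover:
\begin{enumerate}
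\item[(a)] On $\cS_\cA$, we have $\|X\|_F^2\le2$ and $s\ge0$.
\item[(b)] A matrix $X$ with $s=0$ lies in $\cS_\cA$ if and only if $\tr Y=1$, $p=\cA(Y)$ and $\|p\|=1$.
\item[(c)] If $\max\{\nu,\frac12\}\le\lambda\le1$, then $s\ge(1-\lambda^2)/18$ on $\cS_\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a strictly feasible point, take $W=0$, $s=\frac12$ and a small $p>0$. The inequality $2\alpha-\beta\ge0$ is a nonnegative combination of those defining $\cK_k$. At $\mathsf P-\mathsf R$, it reads $2-\|X\|_F^2\ge0$. This proves Assumption~\ref{as:def} and the norm bound.

Consider the convex cones $\cQ_\lambda:=\{\alpha,\beta\ge0,\ \|\xi\|\le\lambda\sqrt{\alpha\beta}\}$. Points of $\cK_k$ satisfy $\alpha,\beta\ge2\,\mathbf 1^\top\xi$ and $\alpha/2\le\beta\le2\alpha$. Hence $\cK_k\subseteq\cQ_{1/2}$, and its nonzero points are interior to $\cQ_1$. Also $\mathsf R\in\cQ_\nu$. On $\cS_\cA$ we therefore have $\mathsf P\in\cQ_\lambda$ for every $\lambda$ as in (c). Writing $\mathsf P=(\alpha,\beta,p)$, we compute
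\begin{equation}\label{eq:det2}
\alpha\beta-\|p\|^2=s\big(\|p\|^2+(1+s)(2+s)\big).
\end{equation}
As with \eqref{eq:det}, this gives $s\ge0$.

If $s=0$, then $\mathsf P$ is on the boundary of $\cQ_1$. So $\mathsf P-\mathsf R\in\cK_k$ holds exactly when $\mathsf P=\mathsf R$, which is (b).

For (c), note that $\alpha\ge1$. Also $2\beta\ge\alpha$, because both $\mathsf R$ and $\mathsf P-\mathsf R$ satisfy this inequality. The left side of \eqref{eq:det2} is thus at least $(1-\lambda^2)\alpha\beta\ge(1-\lambda^2)/2$. The right side equals $s(\|u\|^2+3s+2)$, which is at most $9s$.
\end{proof}

\subsection{Compact convex semialgebraic sets}

Under Assumption~\ref{as:def}, every linear image of an exposed face of $\conv(\cS)$ is compact, convex and semialgebraic. At $m=k+1$ there is no other restriction.

\begin{theorem}\label{thm:univ}
Let $\cC$ be a nonempty compact convex semialgebraic set. For every sufficiently large $k$, there is a strictly feasible $(k,k+1)$-system satisfying Assumption~\ref{as:def} such that $\cC$ is a linear image of an exposed face of $\conv(\cS)$.
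\end{theorem}

\begin{proof}
By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, $\cC$ is a finite union of sets $\{x:g_{ij}(x)\ge0,\ \forall j\}$ with polynomial $g_{ij}$. It is therefore the projection of the zero set of $\prod_i\sum_j(g_{ij}(x)-\zeta_{ij}^2)^2$. Introducing variables for monomials, we write $\cC$ as a coordinate projection of the solution set of a system of quadratic equations.

Since $\cC$ is compact, each of its points has a preimage in a fixed ball, say of radius $\varrho$. After adding a slack variable, we may include the equation $\|\eta\|^2=\varrho^2$, where $\eta$ collects all the variables. Homogenize with a variable $\eta_0$ and put $y=(\eta_0,\eta)\in\R^n$. The homogeneous system says that $yy^\top$ lies in a subspace $\cL\subseteq\Sym^n$. Its unit solutions have $\eta_0^2=1/(1+\varrho^2)$, so $\eta/\eta_0=(1+\varrho^2)\eta_0\eta$ is linear in $yy^\top$. Thus $\cC$ is a linear image of
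\[
\mathcal V:=\{yy^\top\in\cL:\ \|y\|=1\}.
\]

For $k>\dim\cL$, let $\cA$ be the orthogonal projection onto $\cL$ followed by a linear isometry into $\R^{k-1}$. If $Y\succeq0$ has trace one, then $\|\cA(Y)\|\le\|Y\|_F\le1$, with equality throughout exactly when $Y\in\mathcal V$. Every $Y\in\mathcal V$ has the form $WW^\top$. By Lemma~\ref{lem:gadget}, the inequality $s\ge0$ exposes a face of $\conv(\cS_\cA)$ whose projection onto $p$ is $\cA(\conv(\mathcal V))$. As $\cA$ is injective on $\cL$, the result follows.
\end{proof}

\subsection{Linear optimization}

For $m\le k$, minimizing a linear function over $\cS$ is a semidefinite program by Lemma~\ref{lem:exact}. For $m=k+1$, we combine Lemma~\ref{lem:gadget} with the familiar quartic form of the Motzkin--Straus theorem \cite{MS}. For a graph with clique number $\omega$, it states that
\begin{equation}\label{eq:MS}
\max_{\|y\|=1}\ \sum_{(i,j)}y_i^2y_j^2=1-\frac1\omega,
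\end{equation}
where the sum is over ordered pairs of adjacent vertices.

\begin{theorem}\label{thm:hard}
Given a $(k,k+1)$-system, it is NP-hard to distinguish
\[
\min_{X\in\cS}X_{11}=0\qquad\text{from}\qquad \min_{X\in\cS}X_{11}\ge\frac1{18k}.
\]
This holds for strictly feasible systems that satisfy Assumption~\ref{as:def}, have polynomially bounded integer data, and have $\|X\|_F^2\le2$ on $\cS$.
\end{theorem}

\begin{proof}
Take a graph with at least one edge whose vertices are partitioned into $c\ge3$ independent sets. Then $\omega\le c$, and deciding whether $\omega=c$ is NP-hard by the standard reduction from satisfiability \cite{Karp}.

Let $\cA(Y)$ list the number $Y_{ij}/(c-1)$ exactly $c(c-1)$ times for each ordered adjacent pair $(i,j)$. This fixes $k\ge(c-1)^2$. The maximum defining $\nu$ is attained at a rank-one matrix, so \eqref{eq:MS} gives
\[
\nu^2=\frac c{c-1}\Big(1-\frac1\omega\Big)\le1 .
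\]
If $\omega=c$, then $\nu=1$, and the minimum of $X_{11}=s$ over $\cS_\cA$ is zero by Lemma~\ref{lem:gadget}(a) and (b). If $\omega\le c-1$, then $\nu^2\le1-(c-1)^{-2}$, and Lemma~\ref{lem:gadget}(c) gives $s\ge1/(18k)$. Multiplying the constraints by $2(c-1)$ makes all the data polynomially bounded integers.
\end{proof}

\end{document}
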